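\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Ass}{Assumption}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The sharp Lipschitz range for total controllability]{Total controllability with non-instantaneous impulses: the sharp Lipschitz range for sublinear delay terms and multipoint nonlocal conditions}
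\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Total controllability, non-instantaneous impulse, functional evolution equation, nonlocal condition, observability}
\subjclass[2020]{93B05, 93B07, 34K30, 34K45}

\begin{abstract}
We study the total controllability of semilinear functional evolution equations with non-instantaneous impulses and a nonlocal initial condition in a Hilbert space. The control operator is bounded, the linear system is exactly controllable on each control interval, and the delay and nonlocal terms are Lipschitz and of sublinear growth. We replace the contraction condition of Kumar, Singh, Arora and Dabas by an observability property, modulo compact terms, of an adjoint differential inequality. This gives total controllability with no Lipschitz or growth restriction on the impulses. When the nonlocal term is absent, or depends on finitely many fixed instants, the resulting range of Lipschitz constants is optimal up to its boundary. Beyond it, there are nonlinearities of arbitrarily small supremum norm for which only a meagre set of initial values and targets can be joined. We also give Gramian conditions under which the Lipschitz constant of the delay term is unrestricted, treat an integro-differential equation, and compute or estimate the threshold in examples.
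\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Impulsive differential equations describe evolutions that are interrupted by outside interventions. An intervention of positive duration, such as the absorption of a dose of a drug, is modelled by a non-instantaneous impulse. Equations of this kind go back to Hern\'andez and O'Regan \cite{HO}, and the form of impulse used below follows Fe\v{c}kan and Wang \cite{FW}. Such models often have memory as well, and their initial state may be tied to later states by a nonlocal condition in the sense of Byszewski \cite{By}.

For these systems it is natural to prescribe the state at the end of every interval on which the control acts. This is called total controllability, see \cite{CK,KSAD}. The passage from a controllable linear system to a semilinear one usually rests on compactness or on smallness. Seidman \cite{Se} proved the invariance of the reachable set under a compactness hypothesis. Ji et al.\ \cite{JLW} and Chalishajar et al.\ \cite{CKT} treated impulsive nonlocal problems by measures of noncompactness. In \cite{CGGL}, Cabada et al.\ handled non-instantaneous impulses, delay and nonlocal conditions through Rothe's theorem and sublinear bounds. Malaguti et al.\ \cite{MPT} and Benedetti and Palazzoni \cite{BP} drew the required compactness from a weaker topology.

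Other approaches use more information about the linear problem. Lasiecka and Triggiani \cite{LT} combined global inversion with uniform controllability of the linearized equations. Bashirov \cite{Ba} constructed controls piecewise, under a condition on the inverse Gramian for short times. Recently, Zhang and Li \cite{ZL} used a Carleman estimate to allow pointwise nonlinearities with any Lipschitz constant in Schr\"odinger equations, in suitable geometries. We know of no work that determines how large the Lipschitz constants may be in the general system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
x'(t)&=Ax(t)+Bu(t)+\eta(t,x_t), && t\in(\lambda_j,\theta_{j+1}),\ j=0,\dots,n,\\
x(t)&=\nu_j(t,x(\theta_j^-)), && t\in(\theta_j,\lambda_j],\ j=1,\dots,n,\\
x(t)&=\phi(t), && t\in[-\beta,0),\\
x(0)&=\phi(0)+\nu(x).
\end{aligned}
\right.
\end{equation}
Here $0=\lambda_0<\theta_1<\lambda_1<\dots<\lambda_n<\theta_{n+1}=b$, and $x_t(\kappa)=x(t+\kappa)$ for $-\beta\le\kappa\le0$. The operator $A$ generates a $C_0$-semigroup $\T(t)$ on a Hilbert space $\X$, and $B$ is bounded from a Hilbert space $\UU$ to $\X$.

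The closest result is due to Kumar, Singh, Arora and Dabas \cite[Theorem 3.1]{KSAD}. They assume that $\|\T(t)\|\le K$, that $\|B\|=M$, and that the Gramian on $[\lambda_j,\theta_{j+1}]$ is bounded below by $\delta_j>0$. Their maps $\eta$, $\nu$ and $\nu_j$ are bounded and Lipschitz, with constants $K_1$, $L_0=C_\nu$ and $L_j$, and histories are measured in the mean $L^1$ norm. They prove total controllability provided that
\begin{equation}\label{old}
K\Big(1+\frac{M^2K^2b}{\delta_j}\Big)\Big(\frac{K_1b^2}{\beta}+L_j\Big)<1,\qquad j=0,\dots,n.
\end{equation}

We keep their hypotheses on $A$ and $B$, and define from the linear system an open region $\cR$ of pairs $(K_1,C_\nu)$. We prove the following.
\begin{enumerate}
\item If $\eta$ and $\nu$ have sublinear growth and $(K_1,C_\nu)\in\cR$, then \eqref{sys} is totally controllable (Theorem \ref{main}). The impulses need only be continuous in time. Discrete delays and a completely continuous part of $\nu$ are allowed.
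\item The region $\cR$ contains every pair allowed by \eqref{old}. Under a short-time condition on the essential spectrum of the Gramian, it contains all pairs with $C_\nu<1$ when $\T$ is a contraction semigroup (Theorem \ref{explicit}).
\item If $\nu$ depends on finitely many fixed instants, the conclusion fails for suitable bounded $\eta$ and $\nu$ at every pair outside the closure of $\cR$ (Theorem \ref{sharp}). In particular, for $\nu=0$ there is an exact threshold $K^*\in(0,\infty]$ for $K_1$. It can be finite, so \eqref{old} cannot simply be deleted from \cite{KSAD}.
\end{enumerate}
We do not decide what happens on the boundary of $\cR$. For nonlocal terms that depend on the whole trajectory, our condition is sufficient, but we do not prove it necessary in general.

Several ideas come from earlier work. Observability modulo compact terms underlies the compactness--uniqueness method \cite{DO} and finite codimensional controllability \cite{LLZ}. Choosing one descent direction against a convex family of possible derivatives is in the spirit of Ioffe's surjection theorems \cite{Io}. The cut-off of tails in Lemma \ref{tail} adapts a device from smooth approximation theory, due to Moulis \cite{Mo}; see also \cite{AFG}.

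Section \ref{pre} contains the assumptions and the definition of $\cR$. Total controllability is proved in Section \ref{res} and its sharpness in Section \ref{opt}. Section \ref{int} deals with an integro-differential equation, and Section \ref{app} with examples.

\section{Preliminaries}\label{pre}

Hilbert spaces are real; a complex space is given the real part of its inner product. We write $|\cdot|$ for the norms of $\X$ and $\UU$, and put
\[
J=[0,b],\quad I_j=[\lambda_j,\theta_{j+1}],\quad \tau_j=\theta_{j+1}-\lambda_j,\quad J_1=\bigcup_{j=0}^nI_j .
\]
Functions on $J_1$ are extended by zero to $\mathbb{R}$. The norms of $L^1(J_1)$ and $L^2(J_1)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the supremum norm. The Gramian and the bottom of its essential spectrum are
\[
\Gamma_\tau=\int_0^\tau \T(s)BB^*\T(s)^*\,ds,\qquad
\gamma(\tau)=\sup_{\dim Y<\infty}\ \inf_{z\perp Y,\ |z|=1}\ip{\Gamma_\tau z}{z}.
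\]

Let $D$ be the space of piecewise continuous functions $[-\beta,0]\to\X$. Let $PC$ be the space of functions $J\to\X$ that are continuous except for left-continuous jumps at $\theta_1,\dots,\theta_n$. Both carry the supremum norm. To form $x_t$, we extend $x\in PC$ by $\phi$ on $[-\beta,0)$. A map $F$ between normed spaces is \emph{sublinear} if for every $\eps>0$ there is $N_\eps$ with $\|F(x)\|\le N_\eps+\eps\|x\|$ for all $x$. Bounded maps are sublinear.

Fix a Borel probability measure $m$ carried by $[-\beta,0]$ and a set $E\subset J$. They specify how the Lipschitz constants are measured. A supremum of norms over the empty set is zero.

\begin{Ass}\leavevmode
\begin{enumerate}
\item[(H1)] $\|\T(t)\|\le K$ for $t\in J$, and $\|B\|=M$.
\item[(H2)] The map $\eta:J_1\times D\to\X$ is continuous in $t$ and sublinear in $\psi\in D$, uniformly in $t$. Moreover,
\[
|\eta(t,\psi)-\eta(t,\tilde\psi)|\le K_1\int|\psi(\kappa)-\tilde\psi(\kappa)|\,dm(\kappa).
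\]
\item[(H3)] For each $\zeta\in\X$, the function $\nu_j(\cdot,\zeta)$ is continuous on $[\theta_j,\lambda_j]$.
\item[(H4)] $\Gamma_{\tau_j}\ge\delta_jI$ with $\delta_j>0$, for $j=0,\dots,n$.
\item[(H5)] $\nu=\nu^{\rm lip}+\nu^{\rm c}$, where both maps are sublinear from $PC$ to $\X$. The map $\nu^{\rm c}$ is continuous and sends bounded sets to relatively compact sets, and
\[
|\nu^{\rm lip}(x)-\nu^{\rm lip}(\tilde x)|\le C_\nu\sup_{t\in E}|x(t)-\tilde x(t)|.
\]
\end{enumerate}
\end{Ass}

The hypotheses of \cite{KSAD} imply these with $m=d\kappa/\beta$, $E=J$ and $\nu^{\rm c}=0$. There $\nu$ may also depend on $\phi$, which is harmless because $\phi$ is fixed in the proof of Theorem \ref{main}. Atoms of $m$ describe discrete delays, and a finite set $E$ describes a multipoint condition. We assume (H1) and (H4) throughout. Note that (H4) is necessary for total controllability when all nonlinear terms vanish.

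For $x\in PC$, the function $t\mapsto\eta(t,x_t)$ is bounded. By dominated convergence it is continuous outside a countable set. Hence the following definition makes sense.

\begin{definition}
A function $x\in PC$ is a \emph{mild solution} of \eqref{sys} if $x(0)=\phi(0)+\nu(x)$, if $x(t)=\nu_j(t,x(\theta_j))$ on each $(\theta_j,\lambda_j]$, and if
\[
x(t)=\T(t-\lambda_j)x(\lambda_j)+\int_{\lambda_j}^t\T(t-s)[Bu(s)+\eta(s,x_s)]\,ds,\qquad t\in I_j,\ j=0,\dots,n.
\]
The system is \emph{totally controllable} if, for all $\phi\in D$ and $\zeta_0,\dots,\zeta_n\in\X$, there are $u\in L^2(J_1;\UU)$ and a mild solution with $x(\theta_{j+1})=\zeta_j$ for all $j$.
\end{definition}

Next we introduce the linear objects. Let $Z=\X\times L^2(J_1;\X)$. For $(a,F)\in Z$, define $y=S(a,F)$ on $J_1$ by
\[
y(t)=\T(t-\lambda_j)a_j+\int_{\lambda_j}^t\T(t-s)F(s)\,ds,\qquad t\in I_j,
\]
where $a_0=a$ and $a_j=0$ for $j\ge1$.

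Let $E'$ consist of the points of $E$ that equal $0$ or are interior to $J_1$. Take $z\in\X^{n+1}$, $g\in L^2(J_1;\X)$ and a finitely supported $\mu:E'\to\X$, and write $\|\mu\|=\sum_s|\mu(s)|$. The \emph{adjoint state} with data $(z,g,\mu)$ is given for $t\in I_j$ by
\begin{equation}\label{adj}
p(t)=\T(\theta_{j+1}-t)^*z_j+\int_t^{\theta_{j+1}}\T(s-t)^*g(s)\,ds+\sum_{t\le s<\theta_{j+1}}\T(s-t)^*\mu(s).
\end{equation}
Thus $-p'=A^*p+g$ in the mild sense, with jumps $\mu(s)$. We put $[p]=(p(0),p)\in Z$. For $y=S(a,F)$, Fubini's theorem gives
\begin{equation}\label{dual}
\ip{p(0)}{a}+\int_{J_1}\ip{p}{F}=\sum_{j=0}^n\ip{z_j}{y(\theta_{j+1})}+\int_{J_1}\ip{g}{y}+\sum_s\ip{\mu(s)}{y(s)}.
\end{equation}
Finally, let
\[
(\cM p)(s)=\int|p(s-\kappa)|\,dm(\kappa),\qquad s\in J_1.
\]
For all $p,\tilde p\in L^2(J_1;\X)$ and $t\in J$ we have
\begin{equation}\label{M}
\|\cM p-\cM\tilde p\|_2\le\|p-\tilde p\|_2,\qquad \int_t^b\cM p\le m([-b,0])\int_t^b|p|.
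\end{equation}

\begin{definition}\label{reg}
A pair $(L,C)\in[0,\infty)^2$ is \emph{singular} if there are adjoint states $p^k$, with data $(z^k,g^k,\mu^k)$, such that
\begin{enumerate}
\item[(S1)] $[p^k]\rightharpoonup0$ weakly in $Z$ and $\liminf_k\|[p^k]\|_Z>0$;
\item[(S2)] $\|B^*p^k\|_2\to0$;
\item[(S3)] $\|(|g^k|-L\cM p^k)_+\|_2\to0$ and $(\|\mu^k\|-C|p^k(0)|)_+\to0$.
\end{enumerate}
The set of pairs that are not singular is denoted by $\cR$. We put
\[
K^*=\inf\{L\ge0:(L,0)\text{ is singular}\},\qquad\inf\emptyset=\infty.
\]
\end{definition}

In words, $(L,C)\in\cR$ means that solutions of $|p'+A^*p|\le L\cM p$, with total jump at most $C|p(0)|$, are observable through $B^*$ up to compact terms. The region depends only on $A$, $B$, $m$, $E$ and the intervals $I_j$.

\begin{lemma}\label{est}
Let $p^k$ satisfy {\rm(S2)} and {\rm(S3)}. Put $G_j=K(1+MK\sqrt{\tau_j/\delta_j})$ and $V_j^k=\int_{I_j}|g^k|+\sum_{s\in I_j}|\mu^k(s)|$. Then
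\begin{enumerate}
\item[(a)] $\sup_{I_j}|p^k|\le G_jV_j^k+o(1)$;
\item[(b)] $\sup_{t\ge\lambda_j}|p^k(t)|\le Ke^{KLb}\big(\max_{i\ge j}|z_i^k|+\|\mu^k\|\big)+o(1)$.
\end{enumerate}
If {\rm(S1)} also holds, then the data and $\|p^k\|_\infty$ are bounded, and
\begin{enumerate}
\item[(c)] $\|Pp^k\|_2\to0$ for every finite-rank orthogonal projection $P$ of $\X$;
\item[(d)] if $E$ is finite, $(z^k,g^k,\mu^k)$ tends weakly to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
The last two terms of \eqref{adj} together have norm at most $KV_j^k$. By (H4),
\[
\sqrt{\delta_j}\,|z_j^k|\le\|B^*p^k\|_2+MK\sqrt{\tau_j}\,V_j^k,
\]
which gives (a). For $t\ge\lambda_j$, conditions (S3) and \eqref{M} give
\[
|p^k(t)|\le K\Big(\max_{i\ge j}|z_i^k|+\|\mu^k\|+o(1)\Big)+KL\int_t^b|p^k|,
\]
and (b) follows from Gronwall's inequality. Under (S1) the sequence $[p^k]$ is bounded. Then $g^k$ and $\mu^k$ are bounded by (S3), and $\|p^k\|_\infty$ and $z_j^k=p^k(\theta_{j+1})$ are bounded by (a).

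For $e$ in the domain of $A$, the total variation of $\ip{p^k}{e}$ on $I_j$ is at most $(|z_j^k|+V_j^k)(|e|+bK|Ae|)$. By Helly's theorem these functions are relatively compact in $L^2$. They are weakly null, so they tend to zero in $L^2$. By density this holds for all $e\in\X$, which proves (c).

If $E$ is finite, $[p]$ is a bounded linear function of the data, which range over a Hilbert space. A weak cluster point $(z,g,\mu)$ therefore generates a state with $[p]=0$. By left continuity, $p$ vanishes on each $(\lambda_j,\theta_{j+1}]$. Hence $z=0$ and $\mu(s)=p(s)-p(s^+)=0$. It follows that
\[
\int_t^{t+h}\T(s-t)^*g(s)\,ds=p(t)-\T(h)^*p(t+h)=0
\]
whenever $[t,t+h]$ is interior to $J_1$. Dividing by $h$ and letting $h\downarrow0$, we find $g=0$ at its Lebesgue points. This proves (d).
\end{proof}

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] The set $\cR$ is relatively open in $[0,\infty)^2$. It is stable under decreasing either coordinate.
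\item[(b)] Whether $(L,0)$ is singular does not depend on $E$. If it is singular, there are an index $j$ and adjoint states $p^k$ vanishing outside $I_j$ that satisfy {\rm(S2)} and {\rm(S3)}, with $\mu^k=0$, $|z_j^k|=1$ and $z_j^k\rightharpoonup0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotonicity is clear. Let singular pairs $(L_i,C_i)$ converge to $(L,C)$. From the normalized sequence for $(L_i,C_i)$, choose $p^i$ with $\|[p^i]\|_Z=1$ so that the quantities in (S2) and (S3) are less than $1/i$, and $|\ip{[p^i]}{[p^l]}|<1/i$ for $l<i$. A weak cluster point of $[p^i]$ lies in the closed span of this sequence and is orthogonal to it. Hence $[p^i]\rightharpoonup0$, and $(L,C)$ is singular.

(b) If $C=0$, then $\|\mu^k\|\to0$. Deleting $\mu^k$ changes $p^k$ uniformly by $o(1)$, so we may take $E=\emptyset$. By Lemma \ref{est}(b),(d), the sequence $z^k$ tends to zero weakly but not in norm. Let $j$ be the largest index with $z_j^k\not\to0$. By Lemma \ref{est}(b), $p^k\to0$ uniformly on the later intervals. Since $(\cM p)(s)$ involves only times $\ge s$, restriction to $I_j$ preserves (S3). It remains to pass to a subsequence and normalize.
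\end{proof}

\section{Total Controllability}\label{res}

We first prove the main theorem and then give explicit subsets of $\cR$.

\begin{theorem}\label{main}
Under {\rm(H1)--(H5)}, the system \eqref{sys} is totally controllable provided that
\[
(K_1,C_\nu)\in\cR.
\]
In particular, this holds if $K_1<K^*$ and $C_\nu$ is smaller than a positive number depending only on $K_1$, $A$, $B$, $m$ and the intervals $I_j$.
\end{theorem}

\begin{proof}
The last assertion follows from the first and from Lemma \ref{basic}, applied with $E=J$. Fix $\phi$ and $\zeta_0,\dots,\zeta_n$.

\medskip\noindent{\bf Step 1: Reduction to a coincidence equation.}
The targets determine the impulses. Put $\bar x=\nu_j(\cdot,\zeta_{j-1})$ on $(\theta_j,\lambda_j]$ and $\bar x(0)=\phi(0)$. By (H4), we can continue $\bar x$ on each $I_j$ as a mild solution of $\bar x'=A\bar x+B\bar u$ with $\bar x(\theta_{j+1})=\zeta_j$. By (H3), $\bar x\in PC$.

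For $w=(a,f,u)$ in $\widetilde W=Z\times L^2(J_1;\UU)$, set
\[
y_w=S(a,f+Bu),\qquad \mathcal{E}w=(y_w(\theta_{j+1}))_{j=0}^n,\qquad \Pi w=(a,f).
\]
Let $W=\ker\mathcal{E}$. By (H4), $\mathcal{E}$ is onto. Also $\Pi:W\to Z$ has a bounded linear right inverse $\Pi^+$, obtained by taking
\[
u(t)=-B^*\T(\theta_{j+1}-t)^*\Gamma_{\tau_j}^{-1}S(a,f)(\theta_{j+1}),\qquad t\in I_j.
\]
For $w\in W$, let $x=\bar x+y_w$ and define elements of $Z$ by
\[
\cN(w)=\big(\nu^{\rm lip}(x),\ t\mapsto\eta(t,x_t)\big),\qquad \mathcal{C}(w)=(\nu^{\rm c}(x),0).
\]
Both maps are sublinear, $\cN$ is Lipschitz, and $\mathcal{C}$ is completely continuous. It suffices to solve
\begin{equation}\label{coin}
\Pi w=\cN(w)+\mathcal{C}(w),\qquad w\in W.
\end{equation}
Indeed, $x$ is then a mild solution for the control $\bar u+u$, and it reaches all the targets.

For $r=(r_0,r_1)\in Z$ and $v\in W$, put
\[
\omega(r,v)=C_\nu|r_0|\sup_{E'}|y_v|+K_1\int_{J_1}(\cM r_1)\,|y_v|,\qquad
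\sigma(r,v)=\ip{r}{\Pi v}-\omega(r,v).
\]
The function $y_v$ vanishes on $E\setminus E'$. Thus (H2), (H5) and Fubini's theorem give
\begin{equation}\label{major}
\big\langle r,\ \Pi v-\cN(w+v)+\cN(w)\big\rangle\ge\sigma(r,v)\qquad\text{for all }w,v\in W.
\end{equation}
The function $\sigma$ is continuous, concave in $v$, and positively homogeneous in each variable. By \eqref{M}, there is $\Lambda>0$ with
\begin{equation}\label{lip}
|\sigma(r,v)-\sigma(\tilde r,v)|\le\Lambda\|r-\tilde r\|\,\|v\|,\qquad\sigma(0,v)=0.
\end{equation}

\medskip\noindent{\bf Step 2: Duality.}
We claim that there are a finite-dimensional subspace $Y\subset Z$ and $c\in(0,\Lambda]$ such that
\begin{equation}\label{coerc}
\sup_{v\in W,\ \|v\|\le1}\sigma(r,v)\ge c\|r\|\qquad\text{for all }r\in Y^\perp.
\end{equation}
Otherwise we can choose inductively an orthonormal sequence $r^k$ for which the supremum is less than $1/k$. Let $\mathcal{K}_k\subset W^*$ be the convex set of functionals
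\[
l_{g,\mu}(v)=\int_{J_1}\ip{g}{y_v}+\sum_s\ip{\mu(s)}{y_v(s)},\qquad |g|\le K_1\cM r_1^k,\quad\|\mu\|\le C_\nu|r_0^k|.
\]
Its support function is $\omega(r^k,\cdot)$. By the separation theorem, the distance from $\ip{r^k}{\Pi\,\cdot}$ to $\mathcal{K}_k$ equals $\sup_{\|v\|\le1}\sigma(r^k,v)$. Hence there are $g^k,\mu^k$ obeying the above bounds such that $\ip{r^k}{\Pi\,\cdot}-l_{g^k,\mu^k}$ has norm less than $1/k$ on $W$.

The same formula defines this functional on $\widetilde W$. Since $\mathcal{E}$ is onto, the annihilator of $W$ is the range of $\mathcal{E}^*$. So there is $z^k\in\X^{n+1}$ such that
\[
v\longmapsto\ip{r^k}{\Pi v}-l_{g^k,\mu^k}(v)-\ip{z^k}{\mathcal{E}v}
\]
has norm less than $1/k$ on $\widetilde W$. Let $p^k$ be the adjoint state with data $(z^k,g^k,\mu^k)$. By \eqref{dual}, the value of this functional at $(a,f,u)$ is
\[
\ip{r^k-[p^k]}{(a,f)}-\int_{J_1}\ip{B^*p^k}{u}.
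\]
Therefore $\|r^k-[p^k]\|_Z<1/k$ and $\|B^*p^k\|_2<1/k$. This gives (S1) and (S2). By \eqref{M} it also gives (S3) for $(K_1,C_\nu)$, contrary to the hypothesis. The claim is proved.

\medskip\noindent{\bf Step 3: Solution modulo $Y$.}
For $r\in Y^\perp$, let $v(r)$ be the unique maximizer on $W$ of the strongly concave function $\sigma(r,v)-\frac12\|v\|^2$. By \eqref{coerc} and homogeneity, the maximum is at least $\frac12c^2\|r\|^2$. Together with \eqref{lip}, this yields
\begin{equation}\label{dir}
\sigma(r,v(r))\ge\tfrac12c^2\|r\|^2,\qquad\|v(r)\|\le2\Lambda\|r\|.
\end{equation}
Adding the strong concavity inequalities at two maximizers, we get
\[
\|v(r)-v(\tilde r)\|^2\le\Lambda\|r-\tilde r\|\big(\|v(r)\|+\|v(\tilde r)\|\big).
\]
Hence $v(\cdot)$ is continuous.

Let $P^\perp$ be the orthogonal projection onto $Y^\perp$, and let $\alpha=c^2/(8\Lambda^4)$. For $h\in Z$ define
\[
w_0=\Pi^+h,\qquad \rho_i=P^\perp\big(h+\cN(w_i)-\Pi w_i\big),\qquad w_{i+1}=w_i+\alpha v(\rho_i).
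\]
Then $\rho_{i+1}=\rho_i-P^\perp d_i$, where $d_i=\alpha\Pi v(\rho_i)-\cN(w_{i+1})+\cN(w_i)$. Apply \eqref{major} with $r=\rho_i$ and with $r=-d_i$. By \eqref{lip} and \eqref{dir},
\[
\ip{\rho_i}{d_i}\ge\tfrac12\alpha c^2\|\rho_i\|^2,\qquad\|d_i\|\le2\alpha\Lambda^2\|\rho_i\|.
\]
Consequently,
\[
\|\rho_{i+1}\|^2\le(1-\alpha c^2+4\alpha^2\Lambda^4)\|\rho_i\|^2=\Big(1-\frac{c^4}{16\Lambda^4}\Big)\|\rho_i\|^2.
\]
Since $\|\rho_0\|\le\|\cN(\Pi^+h)\|$, the iterates converge uniformly for $h$ in bounded sets. Each iterate is continuous in $h$, and so is the limit $w(h)$. For a constant $c_1$ independent of $h$,
\begin{equation}\label{modY}
h+\cN(w(h))-\Pi w(h)\in Y,\qquad\|w(h)-\Pi^+h\|\le c_1\|\cN(\Pi^+h)\|.
\end{equation}

\medskip\noindent{\bf Step 4: The compact remainder.}
Define $\Phi:Z\to Z$ by
\[
\Phi(h)=\mathcal{C}(w(h))+\big[h+\cN(w(h))-\Pi w(h)\big].
\]
By \eqref{modY}, $w(h)$ grows at most linearly, and $h-\Pi w(h)=\Pi(\Pi^+h-w(h))$ is sublinear in $h$. Hence $\Phi$ is sublinear and maps a large closed ball into itself. It is completely continuous, because the bracket takes values in $Y$. Schauder's theorem gives $h=\Phi(h)$, and then $w(h)$ solves \eqref{coin}.
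\end{proof}

Put $K_0=\lim_{\tau\downarrow0}\sup_{0\le t\le\tau}\|\T(t)\|$. This number equals $1$ for a contraction semigroup.

\begin{theorem}\label{explicit}
Assume {\rm(H1)} and {\rm(H4)}, and let $m$ and $E$ be arbitrary.
\begin{enumerate}
\item[(i)] We have $(L,C)\in\cR$ if, with $C_0=C$ and $C_j=0$ for $j\ge1$,
\begin{equation}\label{new}
K\Big(1+MK\sqrt{\tau_j/\delta_j}\Big)\big(L\tau_j\,m([-b,0])+C_j\big)<1,\qquad j=0,\dots,n.
\end{equation}
In particular, $K^*>0$.
\item[(ii)] If $\limsup_{\tau\downarrow0}\tau^{-3}\gamma(\tau)=\infty$, then $\cR$ contains every pair $(L,C)$ with $K_0C<1$.
\item[(iii)] If $K^*<\infty$, then $\gamma(\tau)=O\big(\tau^3m([-\tau,0])^2\big)$ as $\tau\downarrow0$. Thus for $m=d\kappa/\beta$, the condition $\limsup_{\tau\downarrow0}\tau^{-5}\gamma(\tau)=\infty$ implies $K^*=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i) and (ii), suppose that $p^k$ satisfies (S1)--(S3).

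(i) Let $N_j^k=\sup_{I_j}|p^k|$. Lemma \ref{est}(a), (S3) and \eqref{M} give
\[
\sum_j\frac{N_j^k}{G_j}\le\|g^k\|_1+\|\mu^k\|+o(1)\le\sum_j\big(L\tau_jm([-b,0])+C_j\big)N_j^k+o(1).
\]
By \eqref{new}, all $N_j^k$ tend to zero. This contradicts (S1).

(ii) Take $\tau<\min_j\tau_j$ and $0<\rho<\gamma(\tau)$. By the definition of $\gamma$, there are a finite-rank orthogonal projection $P$ and a constant $c_2$ with
\[
\sqrt\rho\,|z|\le\ip{\Gamma_\tau z}{z}^{1/2}+c_2|Pz|,\qquad z\in\X.
\]
If $[t-\tau,t]\subset J_1$, put $V^k(t)=\int_{t-\tau}^t|g^k|+\sum_{t-\tau\le s<t}|\mu^k(s)|$. For $s\in[t-\tau,t]$ we have $|p^k(s)-\T(t-s)^*p^k(t)|\le KV^k(t)$. Hence
\begin{equation}\label{window}
\ip{\Gamma_\tau p^k(t)}{p^k(t)}^{1/2}\le\|B^*p^k\|_2+MK\sqrt\tau\,V^k(t).
\end{equation}
The integral of $V^k$ over these $t$ is at most $\tau(\|g^k\|_1+\|\mu^k\|)$. The remaining $t\in J_1$ form a set of measure $(n+1)\tau$. Using the bounds in Lemma \ref{est} and its part (c), we obtain
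\[
\limsup_k\|p^k\|_1\le c_3\big(\tau+\tau^{3/2}\rho^{-1/2}\big),
\]
with $c_3$ independent of $\tau$ and $\rho$. By hypothesis the right side can be made arbitrarily small. Since $\|p^k\|_\infty$ is bounded, $\|p^k\|_2\to0$. Then $\|g^k\|_2\to0$ by (S3).

Now choose $\tau<\tau_0$ so that $K_\tau=\sup_{[0,\tau]}\|\T\|$ satisfies $K_\tau C<1$. For $0<t<\tau$,
\[
|p^k(0)|\le K_\tau\big(|p^k(t)|+\|g^k\|_1+\|\mu^k\|\big).
\]
Averaging in $t$ gives $|p^k(0)|\le K_\tau C|p^k(0)|+o(1)$. So $[p^k]\to0$, contrary to (S1).

(iii) Let $(L,0)$ be singular, and take the sequence from Lemma \ref{basic}(b). Lemma \ref{est}(b) gives $\|p^k\|_\infty\le Ke^{KLb}+o(1)$. For $\tau<\tau_j$, we have $\cM p^k\le m([-\tau,0])\|p^k\|_\infty$ on $[\theta_{j+1}-\tau,\theta_{j+1}]$. Since $z_j^k$ is a weakly null sequence of unit vectors, $\gamma(\tau)\le\liminf_k\ip{\Gamma_\tau z_j^k}{z_j^k}$. Now \eqref{window} at $t=\theta_{j+1}$ gives
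\[
\gamma(\tau)^{1/2}\le MK^2Le^{KLb}\,\tau^{3/2}m([-\tau,0]).\qedhere
\]
\end{proof}

\begin{rem}\label{compare}
Since $\delta_j\le M^2K^2\tau_j$, we have $MK\sqrt{\tau_j/\delta_j}\le M^2K^2b/\delta_j$. For $m=d\kappa/\beta$ we also have $\tau_jm([-b,0])\le b^2/\beta$. Thus \eqref{old} implies \eqref{new} for $(K_1,C_\nu)$, and Theorem \ref{main} contains \cite[Theorem 3.1]{KSAD}. Note that \eqref{old} always forces $K_1<\beta/(2b^2)$ and $C_\nu<1/2$. If $\dim\X<\infty$, Lemma \ref{est}(c) shows that $\cR$ is the whole quadrant.
\end{rem}

\section{Sharpness Of The Controllability Condition}\label{opt}

We now turn a singular pair into a system that is not totally controllable. The nonlinearities must be small, and yet act linearly on all sufficiently high modes of each trajectory. The following variant of the construction in \cite{Mo,AFG} achieves this with almost no loss in the Lipschitz constant. For $c\in\ell^2$, write $r_k(c)=(\sum_{i\ge k}c_i^2)^{1/2}$.

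\begin{lemma}\label{tail}
For every $\eps>0$ there are $\eps'>0$ and a $(1+\eps)$-Lipschitz map $\Psi:\ell^2\to\ell^2$ such that $\|\Psi(c)\|\le\eps$ for all $c$, and $\Psi_k(c)=c_k$ whenever $r_k(c)\le\eps'$.
\end{lemma}

\begin{proof}
Let $R>0$ and $\eps'=\eps e^{-R}$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\eps']$, $\chi=0$ on $[\eps,\infty)$ and $|\chi'(r)|\le2/(Rr)$. Put $\Psi_k(c)=\chi(r_k(c))c_k$. Only the indices with $r_k(c)<\eps$ contribute, so $\|\Psi(c)\|\le\eps$. Each $\Psi_k$ is of class $C^1$, and
\[
|\Psi_k'(c)d|\le|d_k|+|\chi'(r_k)|\,|c_k|\,\|d\|.
\]
The indices with $\eps'\le r_k\le\eps$, if there are any, form a finite interval $k_0\le k\le k_1$. For $k_0\le k<k_1$ we have $c_k^2/r_k^2=1-r_{k+1}^2/r_k^2\le2\log(r_k/r_{k+1})$. For $k=k_1$ this ratio is at most $1$. Hence
\[
\sum_k\chi'(r_k)^2c_k^2\le\frac{4(1+2R)}{R^2}.
\]
Apply the mean value inequality to $(\Psi_1,\dots,\Psi_N)$ and let $N\to\infty$. The Lipschitz constant of $\Psi$ is at most $1+2\sqrt{1+2R}/R$, which is less than $1+\eps$ for large $R$.
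\end{proof}

\begin{theorem}\label{sharp}
Assume {\rm(H1)} and {\rm(H4)}. Let $E$ be finite, let $(L,C)$ be singular, and let $\eps>0$. There are $\eta$ and $\nu=\nu^{\rm lip}$ satisfying {\rm(H2)} and {\rm(H5)} with
\[
K_1=(1+\eps)L,\qquad C_\nu=(1+\eps)C,\qquad\sup|\eta|\le\eps,\qquad\sup|\nu|\le\eps,
\]
and a meagre linear subspace $\Sigma\subset\X^{n+2}$, with the following property. If all $\nu_j$ vanish, then every mild solution of \eqref{sys}, for any $\phi$ and $u$, satisfies
\[
\big(\phi(0),x(\theta_1),\dots,x(\theta_{n+1})\big)\in\Sigma.
\]
If $C=0$, then $\nu=0$, and for each $\phi$ the reachable targets form a meagre subset of $\X^{n+1}$.
\end{theorem}

\begin{proof}
Let $p^k$ satisfy (S1)--(S3). Passing to a subsequence, we may assume that $|p^k(0)|$ and $|\mu^k(s)|$, $s\in E'$, converge. By (S3) there are numbers $\alpha_s\ge0$ with
\[
\sum_{s\in E'}\alpha_s\le C,\qquad\alpha_s|p^k(0)|-|\mu^k(s)|\to0.
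\]

\medskip\noindent{\bf Step 1: Orthogonal blocks.}
Regard $S$ as an operator from $Z$ to $L^2(J_1;\X)$, and let $P$ be a finite-rank orthogonal projection of $\X$. The operator $S$ maps a weakly null sequence to a uniformly bounded sequence of functions that is weakly null at each time. By dominated convergence, $PS$ is compact. So (S1) and Lemma \ref{est}(c),(d) show that
\[
\|Pp^k\|_2,\qquad|Pp^k(0)|,\qquad|P\mu^k(s)|,\qquad\|S^*Pg^k\|_Z
\]
tend to zero. For fixed $k$, approximation by simple functions gives a finite-rank orthogonal projection $Q$, with $QP=0$, for which the same quantities with $I-P-Q$ in place of $P$ are as small as we wish.

We use these two facts inductively, with $P$ the sum of the projections already chosen. After passing to a subsequence and relabelling, we obtain mutually orthogonal finite-rank projections $Q_k$ such that each of the following numbers is at most $2^{-k}$:
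\begin{equation}\label{small}
\begin{gathered}
\|(I-Q_k)p^k\|_2,\quad|(I-Q_k)p^k(0)|,\quad|(I-Q_k)\mu^k(s)|,\quad\|S^*(I-Q_k)g^k\|_Z,\\
\|B^*p^k\|_2,\quad\|(|g^k|-L\cM p^k)_+\|_2,\quad\big|\alpha_s|p^k(0)|-|\mu^k(s)|\big|.
\end{gathered}
\end{equation}

With the convention $0/0=0$, put $a^k=Q_kp^k(0)/|Q_kp^k(0)|$ and $h_s^k=Q_k\mu^k(s)/|Q_k\mu^k(s)|$. Then \eqref{small} gives
\begin{equation}\label{match0}
\alpha_s\ip{p^k(0)}{a^k}\,h_s^k=\mu^k(s)+O(2^{-k}).
\end{equation}
There are also continuous functions $q^k,e^k$, with compact support in the interior of $J_1$ and values in the unit ball of $Q_k\X$, such that
\begin{equation}\label{match1}
\big\|\ip{p^k}{q^k}-|p^k|\big\|_1=O(2^{-k}),\qquad\big\|L(\cM p^k)e^k-Q_kg^k\big\|_1=O(2^{-k}).
\end{equation}
Indeed, by \eqref{small}, the measurable functions
\[
\frac{Q_kp^k}{|Q_kp^k|}\qquad\text{and}\qquad\frac{Q_kg^k}{\max\{|Q_kg^k|,\,L\cM p^k\}}
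\]
satisfy \eqref{match1}. We approximate them in $L^2$ by truncating the support and mollifying.

\medskip\noindent{\bf Step 2: The nonlinearities.}
For $t\in J_1$, $\psi\in D$ and $x\in PC$, define
\[
c_k(t,\psi)=\int\ip{e^k(t+\kappa)}{\psi(\kappa)}\,dm(\kappa),\qquad d_k(x)=\sum_{s\in E'}\alpha_s\ip{h_s^k}{x(s)}.
\]
Write $Q_{\ge k}=\sum_{i\ge k}Q_i$. The inequalities of Minkowski and Bessel give
\begin{equation}\label{bessel}
r_k(c(t,\psi))\le\int|Q_{\ge k}\psi|\,dm,\qquad\|d(x)\|_{\ell^2}\le C\sup_E|x|.
\end{equation}
Take $\Psi$ from Lemma \ref{tail}, with $\eps/(1+L)$ in place of $\eps$, and set
\[
\eta(t,\psi)=L\sum_k\Psi_k(c(t,\psi))\,q^k(t),\qquad\nu(x)=\sum_k\Psi_k(d(x))\,a^k.
\]
In each sum the vectors $q^k(t)$ or $a^k$ are mutually orthogonal and have norm at most one. Since $c(t,\cdot)$ and $d$ are linear, \eqref{bessel} yields the stated bounds and Lipschitz constants. If $C=0$, then $d=0$ and $\nu=0$.

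A piecewise continuous $\psi$ has relatively compact range, so $Q_{\ge k}\psi\to0$ uniformly. Each $c_k(\cdot,\psi)$ is continuous, so \eqref{bessel} shows that $c(\cdot,\psi)$ is continuous in $\ell^2$. The contractions $c\mapsto\sum_kc_kq^k(t)$ are strongly continuous in $t$. Hence $\eta(\cdot,\psi)$ is continuous.

\medskip\noindent{\bf Step 3: The obstruction.}
Let $x$ be a mild solution, and put $f(t)=\eta(t,x_t)$. As the impulses vanish, $x=S(x(0),Bu+f)$ on $J_1$. The ranges of $x$ and $\phi$ are relatively compact. By \eqref{bessel} and Lemma \ref{tail}, for all large $k$ and all $t\in J_1$,
\[
Q_kf(t)=Lc_k(t,x_t)q^k(t),\qquad Q_k\nu(x)=d_k(x)a^k.
\]
Let $\approx$ denote equality up to $O(2^{-k})$, with a constant that may depend on $x$ and $u$. By \eqref{small}, \eqref{match1} and Fubini's theorem,
\begin{align*}
\int_{J_1}\ip{p^k}{f}&\approx\int_{J_1}\ip{p^k}{Q_kf}\approx L\int_{J_1}|p^k(t)|\,c_k(t,x_t)\,dt\\
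&=\int_{J_1}\ip{L(\cM p^k)e^k}{x}\approx\int_{J_1}\ip{Q_kg^k}{x}\approx\int_{J_1}\ip{g^k}{x}.
\end{align*}
The last step uses the bound on $S^*(I-Q_k)g^k$. Similarly, \eqref{match0} gives
\[
\ip{p^k(0)}{\nu(x)}\approx\ip{p^k(0)}{a^k}\,d_k(x)\approx\sum_{s\in E'}\ip{\mu^k(s)}{x(s)}.
\]
Also $\int_{J_1}\ip{p^k}{Bu}\approx0$. Substituting these three relations into \eqref{dual}, we obtain
\[
\ip{p^k(0)}{\phi(0)}-\sum_j\ip{z_j^k}{x(\theta_{j+1})}=O(2^{-k}).
\]
We therefore define
\[
\Sigma=\Big\{(a,\zeta)\in\X\times\X^{n+1}:\ \sup_k2^k\big|\ip{p^k(0)}{a}-\ip{z^k}{\zeta}\big|<\infty\Big\}.
\]
By Lemma \ref{est}(b), (S1) and (S3), we have $\liminf_k(|z^k|+C|p^k(0)|)>0$. So the functionals defining $\Sigma$ are unbounded in norm, and $\Sigma$ is meagre by the Banach--Steinhaus theorem. If $C=0$, the same argument shows that $\{\zeta:(0,\zeta)\in\Sigma\}$ is meagre. For each $\phi$, the reachable targets lie in a translate of this subspace.
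\end{proof}

Call $(K_1,C_\nu)$ \emph{admissible} if \eqref{sys} is totally controllable for all $\eta$, $\nu_j$ and $\nu$ that satisfy (H2), (H3) and (H5) with these constants.

\begin{cor}\label{threshold}
Assume {\rm(H1)} and {\rm(H4)}.
\begin{enumerate}
\item[(i)] Let $E$ be finite. Every pair in $\cR$ is admissible. Conversely, if $(K_1,C_\nu)$ is admissible, then $(\vartheta K_1,\vartheta C_\nu)\in\cR$ for all $0<\vartheta<1$.
\item[(ii)] Let $\nu=0$. If $K_1<K^*$, the system is totally controllable for all $\eta$ and $\nu_j$ satisfying {\rm(H2)} and {\rm(H3)}. If $K_1>K^*$, this fails for some $\eta$ of arbitrarily small supremum norm.
\item[(iii)] Let $\dim\X=\infty$ and $0\in E$, with $E$ possibly infinite. No pair with $C_\nu>1$ is admissible. If also $K_0=1$ and $\limsup_{\tau\downarrow0}\tau^{-3}\gamma(\tau)=\infty$, then $\cR=[0,\infty)\times[0,1)$.
\end{enumerate}
\end{cor}

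\begin{proof}
Parts (i) and (ii) combine Theorems \ref{main} and \ref{sharp}. For (iii), take $z^k=0$ and $g^k=0$, and let $\mu^k$ be supported at $0$, with $\mu^k(0)$ orthonormal. Then $[p^k]=(\mu^k(0),0)$. So $(0,1)$ is singular for every set containing $0$. Apply Theorem \ref{sharp} with the set $\{0\}$; the resulting $\nu$ also satisfies (H5) for $E$. The last assertion follows from Theorem \ref{explicit}(ii) and monotonicity.
\end{proof}

\section{Total Controllability Of An Integro-Differential Equation}\label{int}

Existence results for integro-differential equations with non-instantaneous impulses can be found in \cite{KHBP}. Total controllability was obtained in \cite[Theorem 4.1]{KSAD}, for $\nu=0$ and under a condition like \eqref{old}. We consider \eqref{sys} with its first line replaced by
\begin{equation}\label{ide}
x'(t)=Ax(t)+Bu(t)+\int_0^t\mathsf{k}(t-s)\,q(s,x_s)\,ds.
\end{equation}

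\begin{Ass}\leavevmode
\begin{enumerate}
\item[(A1)] $\mathsf{k}\in L^1(0,b)$, and $\mathsf{k}_b=\int_0^b|\mathsf{k}|>0$.
\item[(A2)] The map $q:J\times D\to\X$ satisfies (H2) on $J$, with constant $L_q$. Jumps in time at the points $\theta_j$ and $\lambda_j$ are allowed.
\end{enumerate}
\end{Ass}

Let $\widetilde m$ be the image of the probability measure $dm(\kappa)\,|\mathsf{k}(r)|\,dr/\mathsf{k}_b$ under $(\kappa,r)\mapsto\kappa-r$. Let $\widetilde\cR$ be the region of Definition \ref{reg} for $\widetilde m$.

\begin{theorem}\label{idethm}
Under {\rm(H1)}, {\rm(H3)--(H5)}, {\rm(A1)} and {\rm(A2)}, the system \eqref{ide} is totally controllable provided that $(L_q\mathsf{k}_b,C_\nu)\in\widetilde\cR$. If $\nu=0$, $m=d\kappa/\beta$, the kernel $\mathsf{k}$ is bounded and $\limsup_{\tau\downarrow0}\tau^{-7}\gamma(\tau)=\infty$, then it is totally controllable for every $L_q$.
\end{theorem}

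\begin{proof}
Extend $\phi$ by zero to $[-\beta-b,0]$. For a piecewise continuous $\psi$ on this interval, put
\[
\eta(t,\psi)=\int_0^t\mathsf{k}(r)\,q\big(t-r,\ \psi(\cdot-r)|_{[-\beta,0]}\big)\,dr.
\]
Then \eqref{ide} takes the form \eqref{sys} with delay $\beta+b$. The map $\eta$ is sublinear, and it is continuous in $t$ by dominated convergence. By (A2),
\[
|\eta(t,\psi)-\eta(t,\tilde\psi)|\le L_q\mathsf{k}_b\int|\psi-\tilde\psi|\,d\widetilde m.
\]
Theorem \ref{main} gives the first assertion. Moreover,
\[
\widetilde m([-\tau,0])\le m([-\tau,0])\,\mathsf{k}_b^{-1}\int_0^\tau|\mathsf{k}|,\qquad0<\tau\le b.
\]
Under the additional hypotheses this is $O(\tau^2)$, and Theorem \ref{explicit}(iii) gives the second assertion.
\end{proof}

Since $\widetilde m([-b,0])\le m([-b,0])$, the comparison in Remark \ref{compare} shows that Theorem \ref{idethm} contains \cite[Theorem 4.1]{KSAD}.

\section{Application}\label{app}

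For a function $p$ on $I_j$, we write $\hat p(s)=p(\theta_{j+1}-s)$. Let $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$.

\begin{Ex}[Transport with a localized control]
Let $\X=\UU=L^2(\mathbb{T})$ and $A=\partial_\xi$. Let $B$ be multiplication by $\mathbf{1}_{\mathcal{O}}$, where $\mathbb{T}\setminus\mathcal{O}$ is an arc of length $\ell\in(0,2\pi)$. Suppose that $\tau_j>\ell$ for all $j$, that $\beta\ge\ell$, and that $m=d\kappa/\beta$. We show that
\begin{equation}\label{transport}
(\operatorname{arcosh}2)^2\,\frac{\beta}{\ell^2}\le K^*\le\frac{\pi^2}{4}\,\frac{\beta}{\ell^2}.
\end{equation}
The two constants are about $1.73$ and $2.47$. We work on the circle because (H4) fails for the nilpotent shift on $(0,\pi)$ used in \cite[Section 5]{KSAD}: its Gramian is multiplication by $\min\{\tau,\pi-\xi\}$.

Here $\Gamma_\tau$ is multiplication by the measure of $\Omega_\xi=\{s\in[0,\tau]:\xi+s\in\mathcal{O}\}$. For $\tau>\ell$, the minimum $c_\tau$ of this function lies in $(0,\tau-\ell]$. So (H4) holds. Condition \eqref{old} forces $K_1<\beta(\tau_j-\ell)/b^3$, which tends to zero as $\tau_j\downarrow\ell$. By \eqref{transport}, the true threshold stays bounded away from zero.

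For the lower bound, let $(L,0)$ be singular and take the sequence from Lemma \ref{basic}(b). Omitting $k$, put $y(s)=\T(s)\hat p(s)$ and $N(s)=1+\int_0^s|y'|$. Then $y(0)=z_j$, $|y'|=|\hat g|$ and $|y|\le N$. By (S3),
\[
N(s)\le1+o(1)+\frac{L}{\beta}\int_0^s\!\int_0^rN(r')\,dr'\,dr,
\]
and hence $N(s)\le(1+o(1))\cosh(s\sqrt{L/\beta})$. Fix $\tau\in(\ell,\tau_j)$. For almost every $\xi$ and all $s\le\tau$,
\[
|z_j(\xi)|\le|y(s,\xi)|+\int_0^\tau|y'(r,\xi)|\,dr.
\]
Average over $s\in\Omega_\xi$ and take the $L^2$ norm in $\xi$. Since $y(s,\xi)=\hat p(s,\xi+s)$, we get
\[
1\le c_\tau^{-1/2}\|B^*p\|_2+N(\tau)-1.
\]
Letting $k\to\infty$ and then $\tau\downarrow\ell$ gives $\cosh(\ell\sqrt{L/\beta})\ge2$.

For the upper bound, let $\tau<\ell$. Choose orthonormal functions $e^k$, supported in a short arc, with $B^*\T(s)^*e^k=0$ for $0\le s\le\tau$. On $I_n$ put
\[
\hat p^k(s)=\cos\frac{\pi s}{2\tau}\ \T(s)^*e^k,\qquad0\le s\le\tau,
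\]
and let $p^k=0$ elsewhere. For $s\le\tau$ we have $|\hat g^k(s)|=\frac{\pi}{2\tau}\sin\frac{\pi s}{2\tau}=\frac{\pi^2\beta}{4\tau^2}(\cM p^k)(b-s)$, and $g^k=0$ elsewhere. So $(\pi^2\beta/(4\tau^2),0)$ is singular. Letting $\tau\uparrow\ell$ proves \eqref{transport}.
\end{Ex}

\begin{Ex}[A Schr\"odinger equation]
Let $\X=\UU=L^2(\mathbb{T};\mathbb{C})$ and $A=i\partial_\xi^2$. Let $B$ be multiplication by $\mathbf{1}_{\mathcal{O}}$, where $\mathcal{O}$ has positive measure. Denote the Fourier coefficients of $\mathbf{1}_{\mathcal{O}}$ by $o_l$. In the Fourier basis, the entries of $\Gamma_\tau$ are
\[
o_{k-l}\int_0^\tau e^{is(l^2-k^2)}\,ds.
\]
The diagonal entries equal $\tau|\mathcal{O}|/2\pi$. An off-diagonal entry has modulus at most $\tau|o_{2k}|$ if $l=-k$, and at most $2/(|k-l|\,|k+l|)$ otherwise. These bounds are square summable. Hence $\Gamma_\tau-(\tau|\mathcal{O}|/2\pi)I$ is compact, and $\gamma(\tau)=\tau|\mathcal{O}|/2\pi$.

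Assumption (H4) follows by the usual compactness--uniqueness argument. The kernels of $\Gamma_\tau$ are finite-dimensional and decrease with $\tau$. Given $\tau$, two of them therefore coincide at some times $\tau'<\tau''<\tau$. This common kernel is invariant under $\T(s)^*$. If it were nonzero, it would contain an eigenfunction $ae^{ik\xi}+a'e^{-ik\xi}$ vanishing on $\mathcal{O}$, which is impossible. So $\Gamma_\tau$ is injective, and hence invertible.

By Theorems \ref{main} and \ref{explicit}(ii), the system is totally controllable under (H2), (H3) and (H5) for every $m$, every $K_1$ and every $C_\nu<1$, even with $E=J$. By Corollary \ref{threshold}(iii), the constant $1$ cannot be increased. For instance, one may take $\eta(t,x_t)(\xi)=F(x(t,\xi),x(t-\beta,\xi))$ with any bounded Lipschitz $F:\mathbb{C}^2\to\mathbb{C}$. For Dirichlet problems without delay, impulses or nonlocal terms, \cite{ZL} also allows pointwise nonlinearities of linear growth, which we do not cover.
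\end{Ex}

\begin{Ex}[Exact thresholds]
Let $\UU$ be infinite-dimensional and $\X=\UU^d$. Let $(A,B)$ be the chain $x_1'=x_2,\dots,x_{d-1}'=x_d$, $x_d'=u$. Then $\Gamma_\tau=\tau\Delta_\tau\Gamma_1\Delta_\tau$, where $\Delta_\tau=\operatorname{diag}(\tau^{d-1},\dots,\tau,1)$ and $\Gamma_1$ is a positive definite scalar matrix. So (H4) holds, and $\gamma(\tau)$ has exact order $\tau^{2d-1}$ as $\tau\downarrow0$.

\smallskip\noindent{\bf Case 1:} If $d=2$ and $m$ is the unit mass at $0$, then $K^*=1$.

\smallskip\noindent{\bf Case 2:} If $d=3$, $m=d\kappa/\beta$ and $\beta\ge b$, then $K^*=\beta$.

\smallskip
For the upper bounds, take an orthonormal sequence $e^k$ in $\UU$ and states supported in $I_n$. In Case 1, let $\hat p^k=(e^k,0)$ and $\hat g^k=(0,-e^k)$. In Case 2, let $\hat p^k(s)=(e^k,se^k,0)$ and $\hat g^k(s)=(0,0,-se^k)$. These states satisfy (S1)--(S3) with $C=0$, and with $L=1$ and $L=\beta$ respectively.

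Conversely, let $(L,0)$ be singular. Put $L'=L$ in Case 1 and $L'=L/\beta$ in Case 2. Take the sequence from Lemma \ref{basic}(b), and write $z_j^k=(v_1^k,\dots,v_d^k)$. The states are bounded in $H^1(I_j)$, so by (S2) their last components tend to zero uniformly. Also $|\hat p^k(s)|\le1+O(s)+o(1)$, with $O(s)$ uniform in $k$. In both cases (S3) gives
\[
\int_0^s|\hat g^k|\le L'\frac{s^{d-1}}{(d-1)!}+O(s^d)+o(1).
\]
The last component of \eqref{adj} now yields
\[
\limsup_k\Big|\sum_{i=1}^d\frac{s^{d-i}}{(d-i)!}\,v_i^k\Big|\le L'\frac{s^{d-1}}{(d-1)!}+O(s^d).
\]
Letting $s\downarrow0$, we find successively that $v_d^k,\dots,v_2^k$ tend to zero. Then $|v_1^k|\to1$, and so $L'\ge1$.

These two cases show that the infinite upper limits in Theorem \ref{explicit}(ii) and (iii) cannot be replaced by positive lower limits. In particular, the exponents $3$ and $5$ are optimal.
\end{Ex}

\end{document}
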